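# A Trichotomy for the Number of Entity Labels a GNN Needs in Rule Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Labeling entities lets graph neural networks (GNNs) learn rules on knowledge graphs (KGs) that are otherwise out of reach. The EL-GNN of Qiu et al. (2024) gives a private constant to every entity of large out-degree, which can take $n$ constants on a KG with $n$ entities. We determine how much any labeling strategy can save in their model. For every conjunctive rule whose variables all have a directed path to the tail, the optimal number of labels is $O(1)$, $\Theta(n/\log n)$, or $n-o(n)$. The shape of the rule decides which, and the last boundary is the series–parallel property. The rule that motivated EL-GNN lies in the middle class. It needs $n-o(n)$ private constants, and letting entities share labels saves exactly a logarithmic factor. The lower bounds allow unlimited depth, width and preprocessing, and they extend to networks whose parameters are fitted to the KG.

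## 1 Introduction

A knowledge graph (KG) stores facts as triplets $(h,R,t)$, and KG reasoning answers queries $(h,R,?)$ from the known facts. Many answers follow from rules, that is, from small patterns of triplets joining $h$ to $t$.

GNNs such as NBFNet (Zhu et al., 2021) mark the query entity $h$, pass messages, and score each candidate $t$ by its representation. Qiu et al. (2024) call this framework QL-GNN and characterize the first-order rules it learns by graded modal logic (CML). They exhibit a five-edge rule $U$ outside this logic, and recover such rules by assigning constants to the entities of out-degree above one. Since many constants harm generalization, their EL-GNN labels only the entities above a tuned degree threshold. This leaves open whether a better strategy could learn the same rules with far fewer labels.

In this paper, we answer this question for their model, in which messages follow the direction of the triplets. Our contributions are as follows:

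- We prove a trichotomy. The optimal number of labels for a conjunctive rule structure is $O(1)$, $\Theta(n/\log n)$, or $n-o(n)$. No such rule has an intermediate cost like $\log n$ or $\sqrt n$.
- We show that every rule outside the first class needs $n-o(n)$ constants. Hence no threshold, and no other way of selecting entities, saves a fixed fraction of the constants in the worst case.
- We construct a labeling with $O(n/\log n)$ shared labels for every series–parallel rule, including $U$. For these rules, labels can be traded against fitted parameters. For all other rules, even $o(n^2/\log n)$ fitted bits leave the cost at $n-o(n)$.

## 2 A common framework for labeling strategies

A KG $G$ has entities $\mathcal V$, triplets $\mathcal E$, and possibly unary predicates. Write $\mathcal N_R(v)=\{u:(u,R,v)\in\mathcal E\}$ and $[k]=\{1,\dots,k\}$.

A *labeling* is a map $\lambda:\mathcal V\to[k]$. It may depend arbitrarily on $G$ and on the rule, but it is fixed before the query arrives. For a query entity $h$, the initial representation of $v$ is a function of its unary predicates, its label, and whether $v=h$. A *network* then computes

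$$
\mathbf e_v^{(i)}=\delta_i\Big(\mathbf e_v^{(i-1)},\ \{\!\{(\mathbf e_u^{(i-1)},R): u\in\mathcal N_R(v),\ R\in\mathcal R\}\!\}\Big) \tag{1}
$$

for finitely many layers, and maps the last representation of $t$ to true or false. All functions are arbitrary and may depend on $n$. A labeling and a network *solve* $G$ for a rule $Q$ if the output equals $Q(h,t)$ for all $h,t\in\mathcal V$.

**Definition 2.1 (Label complexity).** Let $k_Q(n,B)$ be the least $k$ for which some set of at most $2^B$ networks has this property: every KG with at most $n$ entities is solved by a labeling into $[k]$ and a network from the set. Put $k_Q(n)=k_Q(n,0)$.

Define $c_Q(n,B)$ in the same way for labelings by $c$ *constants*. These give distinct labels from $[c]$ to at most $c$ entities and leave all other entities blank.

When $B=0$, one network serves all KGs of the given size. In general, $B$ bits of parameters, including any label embeddings, may be fitted to the KG. EL-GNN uses labelings by constants, and clearly $k_Q\le c_Q+1$.

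Throughout, logarithms are binary, $n$ is sufficiently large, and implied constants depend only on $Q$.

## 3 Label complexity of QL-GNN

We first divide rule structures into three types. We then give the cost of each type and compare it with EL-GNN. The proofs are in Appendices A and B.

### 3.1 Rule structures and their spines

A *rule* $Q(\mathsf h,x)$ is a conjunction of unary and binary atoms. The variables $\mathsf h\ne x$ are free, and all others are existentially quantified. We view $R(u,v)$ as an edge from $u$ to $v$. Every variable is required to have a directed path to $x$, so that its messages can reach the tail.

A rule is *minimal* if each of its endomorphisms fixing $\mathsf h$ and $x$ is an automorphism. Every rule is equivalent to a minimal one, unique up to isomorphism (Chandra and Merlin, 1977). The minimal rule is a homomorphic image of the original, so it keeps the path condition.

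A *route* is a simple path from $\mathsf h$ to $x$ when directions are ignored. The *spine* is the union of all routes.

**Definition 3.1.** A minimal rule is

- *reversing* if some route traverses an atom against its direction;
- *forked* if it is not reversing and some variable other than $\mathsf h$ has at least two outgoing spine atoms;
- *unforked* otherwise.

The spine of a rule that is not reversing is built from single edges by series and parallel composition (Lemma A.1).

### 3.2 How many labels does a rule need?

#### 3.2.1 The trichotomy

**Theorem 3.2 (Label complexity of QL-GNN).** Let $Q$ be a minimal rule.

1. If $Q$ is unforked, then $k_Q(n)=O(1)$.
2. If $Q$ is forked, then $k_Q(n)=\Theta(n/\log n)$.
3. If $Q$ is reversing, then $n-O((n\log n)^{2/3})\le k_Q(n)\le n$.

The upper bounds use a number of layers that depends only on $Q$.

The last two types respond differently when the network is fitted to the KG.

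**Theorem 3.3 (Fitted networks).** Put $S=B+n\log n$.

1. If $Q$ is forked, then $k_Q(n,B)=\Omega(n^2/S)$. This is tight for $0\le B\le n^{31/30}$.
2. If $Q$ is reversing, then $k_Q(n,B)\ge n-O((nS\log n)^{1/3})$.

A relation defined by several rules costs as much as its hardest rule.

**Corollary 3.4.** Consider a finite disjunction of minimal rules, none of which implies another. Both theorems hold for the disjunction, with the highest type that occurs in the order unforked, forked, reversing.

#### 3.2.2 Examples

The chain rules and the rules $I_1$ and $T$ of Qiu et al. are unforked. So is $R_1(\mathsf h,x)\wedge\exists c\,(R_2(c,x)\wedge R_3(c,x))$. Here $c$ has out-degree two, but it lies off the spine.

Now compare their rule $U$ with the Wheatstone bridge $W$:

$$
\begin{aligned}
U(\mathsf h,x)&=\exists c,y,z\ \ R_1(\mathsf h,c)\wedge R_2(c,y)\wedge R_3(c,z)\wedge R_4(y,x)\wedge R_5(z,x),\\
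W(\mathsf h,x)&=\exists y,z\ \ R_1(\mathsf h,y)\wedge R_2(\mathsf h,z)\wedge R_3(z,y)\wedge R_4(y,x)\wedge R_5(z,x).
\end{aligned}
$$

Each has five atoms and exactly one variable other than $\mathsf h$ of out-degree two. The rule $U$ is forked and needs $\Theta(n/\log n)$ labels. In $W$, the route $\mathsf h,y,z,x$ crosses $R_3$ backwards, so $W$ needs $n-o(n)$ labels.

### 3.3 Comparison with EL-GNN

Qiu et al. (2024, Proposition 4.1) assign constants within one occurrence of a rule structure. The next theorem gives the price of serving all occurrences at once.

**Theorem 3.5 (Number of constants).** Put $S=B+n\log n$. If $Q$ is forked, then $c_Q(n,B)\ge n-O((nS)^{1/3})$. Consequently, $c_Q(n,B)=n-o(n)$ for every forked or reversing rule whenever $B=o(n^2/\log n)$.

Thus there are KGs on which almost every entity needs its own constant, even for $U$. A saving requires shared labels, and by Theorem 3.2 it also requires a series–parallel spine.

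## 4 Shared labeling based on series–parallel decomposition

The following theorem supplies the matching construction.

**Theorem 4.1.** If $Q$ is not reversing and $0\le B\le n^{31/30}$, then
$$k_Q(n,B)=O\big(n^2/(B+n\log n)\big),$$
with a number of layers depending only on $Q$.

An entity can usually be recognized from its own label together with the labels of its in-neighbors. The exceptions are large sets of entities with essentially the same in-neighbors, which we call blocks. Only $O(\log n)$ disjoint blocks can have size $\Omega(n/\log n)$. For a series–parallel rule, the contribution of each such block to a given entity takes $O(1)$ bits to describe. These bits can be precomputed and stored as advice.

**Algorithm 1: Shared labeling** (for $B=0$; details in Appendix B.4)

1. Extract blocks greedily. Classify them as large or medium, and call the remaining entities light.
2. Hash all entities, and give private labels to the few light entities that remain confusable.
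3. Number the entities inside each medium block, reusing the numbers across blocks.
4. For each entity, compute its advice about the large blocks.
5. Store the advice in the entity's label. Labels in medium blocks have no room left, so store their advice at a few upstream entities.

**Discussion.** The logarithm has the same source in both bounds. A label holds about $\log n$ bits, so it can carry advice about $O(\log n)$ blocks. The lower bound uses a large constant times $\log n$ blocks, and so forces the labeling to distinguish a constant fraction of the entities inside some block.

## 5 Related Works

### 5.1 Expressivity of GNNs with labels

Barceló et al. (2020) connected GNNs with graded modal logic. Identifiers and random features give universality on graphs of bounded size (Loukas, 2020; Abboud et al., 2021). Our upper bound of $n$ labels is this standard observation. Pellizzoni et al. (2024) study the sample complexity of node individualization, and Soeteman et al. (2026) study the invariant queries expressible when all nodes have identifiers.

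The closest quantitative result we know is due to Nerem et al. (2026). They construct undirected graph pairs for which $q$ random colors and $s$ trials must satisfy $q^{10}\log(3s)=\Omega(n)$. Their colors are independent of the graph. Our labels may encode computations on the whole KG, as advice does in anonymous networks (Dieudonné and Pelc, 2016), so our lower bounds must also rule out storing the answers in the labels.

Several of our tools are standard:

- Blowing up a minimal query is common in homomorphism lower bounds (Grohe, 2007).
- The route characterization of series–parallel networks is classical (Duffin, 1965).
- Appendix B.3 uses random group testing (see Aldridge et al., 2019).
- Appendix B.4 separates different neighborhoods by randomness, as is done in analyses of color refinement (Anastos et al., 2024). It also uses prime fingerprints (Fredman et al., 1984).

### 5.2 Knowledge graph reasoning

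Qiu et al. (2024) and Huang et al. (2023) characterize the first-order rules learned by query-conditioned message passing. The first case of Theorem 3.2 is a direct application of their positive results. NodePiece (Galkin et al., 2022) shows empirically that small entity vocabularies can work well. We know of no earlier classification of rules by the number of labels they require.

## 6 Conclusion

We determined the label complexity of conjunctive rule structures for QL-GNN. Outside the unforked class, labeling by constants cannot improve asymptotically on labeling every entity. Shared labels save a factor of $\Theta(\log n)$ for forked rules and only a vanishing fraction for reversing rules. Appendix C discusses the scope of these results.

## References

- R. Abboud, İ. İ. Ceylan, M. Grohe, T. Lukasiewicz. The surprising power of graph neural networks with random node initialization. IJCAI, 2021.
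- M. Aldridge, O. Johnson, J. Scarlett. Group testing: an information theory perspective. Found. Trends Commun. Inf. Theory, 2019.
- M. Anastos, M. Kwan, B. Moore. Smoothed analysis for graph isomorphism. arXiv:2410.06095, 2024.
- P. Barceló, E. Kostylev, M. Monet, J. Pérez, J. Reutter, J. P. Silva. The logical expressiveness of graph neural networks. ICLR, 2020.
- A. Chandra, P. Merlin. Optimal implementation of conjunctive queries in relational data bases. STOC, 1977.
- Y. Dieudonné, A. Pelc. Impact of knowledge on election time in anonymous networks. arXiv:1604.05023, 2016.
- R. J. Duffin. Topology of series-parallel networks. J. Math. Anal. Appl. 10, 1965.
- M. Fredman, J. Komlós, E. Szemerédi. Storing a sparse table with O(1) worst case access time. J. ACM, 1984.
- M. Galkin, E. Denis, J. Wu, W. Hamilton. NodePiece: compositional and parameter-efficient representations of large knowledge graphs. ICLR, 2022.
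- M. Grohe. The complexity of homomorphism and constraint satisfaction problems seen from the other side. J. ACM, 2007.
- X. Huang, M. Romero, İ. İ. Ceylan, P. Barceló. A theory of link prediction via relational Weisfeiler-Leman on knowledge graphs. NeurIPS, 2023.
- A. Loukas. What graph neural networks cannot learn: depth vs width. ICLR, 2020.
- R. Nerem, M. Black, A. Vasileiou, C. Morris, Y. Wang. The expressive power of random-feature MPNNs across graph sizes. arXiv:2610.12809, 2026.
- P. Pellizzoni, T. Schulz, D. Chen, K. Borgwardt. On the expressivity and sample complexity of node-individualized graph neural networks. NeurIPS, 2024.
- H. Qiu, Y. Zhang, Y. Li, Q. Yao. Understanding expressivity of GNN in rule learning. ICLR, 2024. arXiv:2303.12306.
- A. Soeteman, M. Benedikt, M. Grohe, B. ten Cate. How expressive are graph neural networks in the presence of node identifiers? arXiv:2601.21882, 2026.
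- Z. Zhu, Z. Zhang, L.-P. Xhonneux, J. Tang. Neural Bellman-Ford networks: a general graph neural network framework for link prediction. NeurIPS, 2021.

## Appendix A Rule analysis

Let the minimal rule $Q$ have $L$ variables and $r$ binary relation symbols. Our networks ignore all other relations.

**Lemma A.1.**

(a) There are unary formulas $\varphi_v$, one for each spine variable $v$, such that $Q$ is the existentially quantified conjunction of the spine atoms and the formulas $\varphi_v(v)$. We call these formulas *side conditions*.

(b) If $Q$ is not reversing, its spine is built from single directed edges by series and parallel composition, with source $\mathsf h$ and sink $x$. In particular, the spine is acyclic.

*Proof.* (a) Add an auxiliary edge between $\mathsf h$ and $x$. The routes correspond to the cycles through this edge, so the spine and this edge form a biconnected component. A path of other atoms joining two distinct spine variables would enlarge that component. Since $Q$ is connected, deleting the spine atoms from $Q$ therefore leaves components with exactly one spine variable each. Let $\varphi_v$ describe the component of $v$.

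(b) We use induction on two-terminal graphs in which every edge lies on a route and every route is directed. Let the terminals be $s,t$, and suppose there is more than one edge.

Group the edges as follows. Each edge joining $s$ and $t$ is a group. For each component left after deleting $s$ and $t$, the edges meeting it form a group. Every route stays in one group. If there are several groups, the graph is their parallel composition, and each satisfies the hypothesis.

Suppose next that an inner vertex $v$ lies on every route. The union of the route segments before $v$ and the union of those after $v$ share only $v$, since otherwise some route would avoid $v$. The graph is the series composition of these two unions, and each satisfies the hypothesis.

In the remaining case, $s$ and $t$ are nonadjacent, deleting them leaves a connected graph, and no single vertex separates them. Menger's theorem gives two internally disjoint routes. Take a shortest path that joins their interiors and avoids $s,t$. Crossing it from the first route to the second gives a route, and so does crossing it the other way. These two routes cannot both be directed, a contradiction. ∎

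**Lemma A.2.** Every rule satisfies $k_Q(n)\le n$ and $c_Q(n,0)\le n$. An unforked rule satisfies $k_Q(n)\le 2^L$.

*Proof.* With distinct labels, $t$ can collect in $L$ rounds every triplet and unary fact that could occur in a match ending at $t$. It then evaluates $Q$.

For an unforked rule, let each label record the truth values of all side conditions. Let $P_h$ be the query mark. Along the acyclic spine, define
$$
\psi_{\mathsf h}(y)=P_h(y)\wedge\varphi_{\mathsf h}(y),\qquad
\psi_v(y)=\varphi_v(y)\wedge\bigwedge_{R(u,v)\text{ in the spine}}\exists z\,\big(R(z,y)\wedge\psi_u(z)\big).
$$
Different branches entering $v$ share no earlier variable except $\mathsf h$, whose value is fixed. Hence $\psi_x(t)$ is equivalent to $Q(h,t)$. It is a CML formula, and (1) evaluates it in $L$ rounds. ∎

## Appendix B Proof

### B.1 Base lemmas for the lower bounds

A *blow-up* of $Q$ has disjoint sets of entities $D_v$, one for each variable $v$. For each atom $R(u,v)$ it contains some $R$-triplets from $D_u$ to $D_v$. For each unary atom $P(v)$, the predicate $P$ holds on $D_v$. There are no other facts.

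Unless we specify otherwise, $D_v$ is a singleton and each atom receives all possible triplets. An *equality atom* joins equal indices in two copies of an index set.

**Lemma B.1.** In a blow-up, let $h\in D_{\mathsf h}$ and $t\in D_x$. If $Q(h,t)$ holds, then it has a match that sends every variable $v$ into $D_v$.

*Proof.* The projection $\pi$ that sends $D_v$ to $v$ is a homomorphism to $Q$. For a match $f$, the map $\theta=\pi\circ f$ is an endomorphism fixing $\mathsf h$ and $x$, hence an automorphism. The match $f\circ\theta^{-1}$ is as required. ∎

**Lemma B.2.** Let $G,G'$ have the same entities and initial representations. Partition the entities into classes on which the initial representation is constant. Suppose that
$$|\mathcal N^G_R(u)\cap C|=|\mathcal N^{G'}_R(v)\cap C|$$
for every relation $R$, every class $C$, and all $u,v$ in a common class, including $u=v$. Then at every layer the representations agree in $G$ and $G'$ and are constant on classes.

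*Proof.* If the conclusion holds at one layer, then $u$ in $G$ and $v$ in $G'$ give the same arguments to (1) at the next. ∎

By Lemma A.2 we may assume that there are at most $n$ labels. On a fixed set of at most $n$ entities, there are then at most $n^n2^B=2^S$ pairs consisting of a labeling and a network.

### B.2 Lower bounds for forked rules

**The instances.** Let $c\ne\mathsf h$ have two outgoing spine atoms $e_1,e_2$. In the spine, choose a directed path from $\mathsf h$ to $c$, and let $H$ be its set of variables other than $c$. Choose directed paths from $c$ to $x$ starting with $e_1$ and $e_2$, and let $X$ be their set of variables other than $c$. By acyclicity, $H$ and $X$ are disjoint.

For positive integers $g,m,d$, let $D_v$ be a copy of $[g]$ for $v\in H$ and a copy of $[d]$ for $v\in X$. Let $D_c=[g]\times[m]$, and call $\{i\}\times[m]$ the $i$-th *group*.

For each $(i,j)\in[g]\times[d]$, independently choose a uniform subset $A_{ij}\subseteq[m]$ and a uniform element $\beta_{ij}\in[m]$. The triplets are as follows:

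- The atoms of the chosen paths inside $H$ or inside $X$ are equality atoms.
- The path atom entering $c$ joins $i$ to all of group $i$.
- The atom $e_1$ joins $(i,u)$ to $j$ exactly when $u\in A_{ij}$.
- The atom $e_2$ joins $(i,u)$ to $j$ exactly when $u=\beta_{ij}$.

The equality atoms connect $H$, and they connect $X$. By Lemma B.1, for $i\in D_{\mathsf h}$ and $j\in D_x$,
$$Q(i,j)\iff\beta_{ij}\in A_{ij}.$$

**One labeling and one network.** Fix both. In each group $i$, fix a maximal collection of disjoint pairs of equally labeled entities. Let it have $\mu_i$ pairs, and put $\mu=\sum_i\mu_i$.

Call $(i,j)$ *critical* if $\beta_{ij}$ belongs to a pair of group $i$ and $A_{ij}$ contains exactly one member of that pair. These events are independent and have probabilities $\mu_i/m$.

At a critical $(i,j)$, replace $\beta_{ij}$ by its partner. This flips $Q(i,j)$. It preserves the other answers on $D_{\mathsf h}\times D_x$ and the set of critical positions.

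It also preserves all outputs for queries in $D_{\mathsf h}$. To see this, apply Lemma B.2 with one class for each label within each group, and singleton classes elsewhere. Members of a group have identical in-neighborhoods, and the replacement only moves the source of one triplet within its class.

So an instance with $z$ critical positions lies in an orbit of $2^z$ equally likely instances, of which at most one is solved. Therefore
$$
\Pr[\text{solved}]\le\mathbb E\,2^{-z}=\prod_{i=1}^g\Big(1-\frac{\mu_i}{2m}\Big)^d\le e^{-d\mu/(2m)}.
$$
Every instance is solved by one of at most $2^S$ pairs. Hence some permitted labeling has
$$\mu\le 2mS/d. \tag{2}$$

**Shared labels.** With $k$ labels, at most $k$ entities in each group are unpaired, so $\mu\ge g(m-k)/2$. By (2),
$$k\ge m\big(1-4S/(gd)\big).$$
Take $d=\lfloor n/(2L)\rfloor$, $g=\lceil 8S/d\rceil$ and $m=\lfloor n/(2g)\rfloor$. If $g>d$, then $S=\Omega(n^2)$ and the claimed bound is trivial. Otherwise there are at most $gm+Ld\le n$ entities, and $k\ge m/2=\Omega(n^2/S)$.

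**Constants.** With $k<n$ constants, at most one blank entity in each group is unpaired, so $\mu\ge(gm-k-g)/2$. By (2),
$$k\ge gm-g-4mS/d.$$
Take $g=d=\lceil(nS)^{1/3}\rceil$ and $m=\lfloor n/g\rfloor-L$. If $m<1$, the claimed bound is trivial. Otherwise there are at most $n$ entities, $gm\ge n-(L+1)g$, and $4mS/d\le4nS/g^2\le4g$. Thus
$$k\ge n-(L+6)g=n-O((nS)^{1/3}).\qquad∎$$

### B.3 Lower bound for reversing rules

Choose a route with a backward atom, and let $R(c,a)$ be the last such atom. Thus $a$ immediately precedes $c$ on the route, and $c\neq\mathsf h$.

Let $D_c=[m]$ with $m=n-Ld$, and give every other route variable a copy of $[d]$. Route atoms not incident with $c$ are equality atoms. For sets $A_1,\dots,A_d\subseteq[m]$, let $R(c,a)$ join $u$ to $i$ exactly when $u\in A_i$. No route atom enters $c$, so all members of $D_c$ have identical in-neighborhoods.

**Case $c=x$.** Take $d=\lceil\log n\rceil$, and let $A_i$ consist of those $u$ for which the $i$-th binary digit of $u-1$ is one. By Lemma B.1, $Q(i,u)$ holds exactly when $u\in A_i$. Any two members of $D_c$ therefore have different answers for some query. By Lemma B.2 with $G=G'$, they need different labels. Hence $k\ge m=n-O(\log n)$.

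**Case $c\ne x$.** The next route atom leaves $c$. For sets $Y_1,\dots,Y_d\subseteq[m]$, let it join $u$ to $j$ exactly when $u\in Y_j$. By Lemma B.1,
$$Q(i,j)\iff A_i\cap Y_j\ne\emptyset.$$
Take $w=\lceil(nS/\log^2n)^{1/3}\rceil$ and $d=\lceil4w\ln(2n)\rceil$. If $m<w$, the claimed bound is trivial, so assume $m\ge w$.

We first fix the sets $Y_j$. Put each element into each $Y_j$ independently with probability $1/(2w)$. For a $w$-set $A$ and an element $u\notin A$, a given $Y_j$ contains $u$ and misses $A$ with probability at least $1/(4w)$. So with probability at least $1-ne^{-d/(4w)}\ge1/2$, the set $A$ is the complement of the union of the $Y_j$ that miss it.

Fix a choice of the $Y_j$ for which this holds for a family $\mathcal A$ of at least half the $w$-sets. The instances $(A_1,\dots,A_d)\in\mathcal A^d$ then have pairwise different tables of answers on $D_{\mathsf h}\times D_x$.

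Now fix a labeling and a network. Apply Lemma B.2 with the label classes of $D_c$ and singleton classes elsewhere. It shows that the table of outputs depends only on the multiset of labels of each $A_i$. There are $\binom{k+w-1}{w}$ such multisets, so
$$
\Big(\tfrac12\tbinom mw\Big)^d\le 2^S\tbinom{k+w-1}{w}^d .
$$
Use $\binom mw\ge(m-w)^w/w!$ and $\binom{k+w-1}{w}\le(k+w)^w/w!$. Since $2^{-y}\ge1-y$ for $y\ge0$, we get
$$
k+w\ge(m-w)\,2^{-(1+S/d)/w}\ge m-w-\frac nw-\frac{nS}{wd}.
$$
Each of $d$, $w$, $n/w$ and $nS/(wd)$ is $O((nS\log n)^{1/3})$. Hence $k\ge n-O((nS\log n)^{1/3})$. ∎

### B.4 Proof of Theorem 4.1

We describe the network as a synchronous message-passing procedure. For fixed $n$ it has finitely many states, so it is an instance of (1). Say that $v$ *sees* $u$ if there is a directed walk of length at most $L$ from $u$ to $v$. In $L$ rounds, $v$ can collect the set of states of the entities it sees.

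**Step 1: Homogeneous sets.** Fix a binary series–parallel decomposition tree of the spine, with $p$ nodes. Give each node $\nu$ a relation $M_\nu$ on $\mathcal V$:

- At a leaf $R(u,v)$, let $M_\nu(s,t)$ mean $R(s,t)\wedge\varphi_v(t)$.
- At a parallel node, intersect the relations of the two children.
- At a series node, compose them.

Then $Q(h,t)$ is equivalent to $\varphi_{\mathsf h}(h)\wedge M_{\rm root}(h,t)$. Also, $M_\nu(s,t)$ implies that $t$ sees $s$.

A set $K\subseteq\mathcal V$ is *homogeneous* for a relation $M$ if $M(s,\cdot)$ is constant on $K\setminus\{s\}$ for every $s\in\mathcal V$. Subsets inherit this property. A *block* is a set that is homogeneous for all $r$ relations of $Q$.

**Lemma B.3.** Every block can be partitioned into at most $3^p$ *parts*, each homogeneous for every $M_\nu$.

*Proof.* Process the tree from the leaves upward, refining the partition as we go. At a leaf, split each part by the side condition. At a parallel node, no split is needed.

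At a series node with children $M_1,M_2$, split each current part $K$ by the value of $\min(2,\gamma(t))$, where $\gamma(t)=|\{a\in K:M_2(a,t)\}|$. To see that this suffices, fix $s$ and let $t$ range over $K\setminus\{s\}$. Consider witnesses $a$ with $M_1(s,a)\wedge M_2(a,t)$.

If $a\notin K$ or $a=s$, then whether $a$ is a witness does not depend on $t$. On $K\setminus\{s\}$, the value $M_1(s,\cdot)$ is constant. If that value is true, a witness in $K\setminus\{s\}$ exists exactly when
$$\gamma(t)-\mathbf 1[s\in K\wedge M_2(s,t)]\ge1.$$
The indicator does not depend on $t$, so $\min(2,\gamma(t))$ decides this condition. ∎

**Step 2: Extracting blocks.** Put
$$\rho=\lfloor n^{1/30}\rfloor,\qquad b=\rho^4,\qquad q=\lceil n/\rho^2\rceil,\qquad m=n/g,$$
where $1\le g\le\rho$ is an integer. Until Step 8, take $g=\lfloor(\log_3\rho)/(p3^p)\rfloor=\Theta(\log n)$.

Repeatedly remove a largest block among the remaining entities, as long as it has more than $n/b$ members. Homogeneity always refers to the whole KG. Fewer than $b$ blocks are removed. By the greedy choice, the union of two of them is never a block.

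A removed block is *large* if it has more than $m$ members, and *medium* otherwise. There are fewer than $g$ large blocks. The remaining entities are *light*. Split each removed block into parts by Lemma B.3.

**Step 3: Hashing.** For a map $\eta:\mathcal V\to[q]$, the *key* of $v$ consists of $\eta(v)$ and, for each $R$, the multiset of $\eta$-values on $\mathcal N_R(v)$. Let $Z_2$ be the set of light entities that share their key with another light entity.

**Lemma B.4.** Some $\eta$ has $|Z_2|=O(n/\rho^2)$ and takes each value at most $2m/q$ times on each medium block.

*Proof.* Choose $\eta$ uniformly at random, and fix a light entity $u$. Call a light $v\ne u$ *similar* to $u$ if $\mathcal N_R(u)$ and $\mathcal N_R(v)$ agree outside $\{u,v\}$ for every $R$.

The similar entities with a given vector $(R(u,v))_R$ form a block. Indeed, they are treated alike by the source $u$, and every other source $s$ satisfies $R(s,v)\iff R(s,u)$ for similar $v\ne s$. This block is light, so it has at most $n/b$ members. Hence at most $2^rn/b$ entities are similar to $u$. Each shares the key of $u$ with probability at most $1/q$.

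If $v$ is not similar to $u$, then for some $R$ there is $w\notin\{u,v\}$ in exactly one of $\mathcal N_R(u)$ and $\mathcal N_R(v)$. Given all other hash values, at most one value of $\eta(w)$ makes the two multisets equal. Equal keys also require $\eta(u)=\eta(v)$. So the probability is at most $1/q^2$.

It follows that
$$\mathbb E|Z_2|\le n\Big(\frac{2^rn}{bq}+\frac n{q^2}\Big)=O(n/\rho^2).$$
By Markov's inequality, $|Z_2|$ is at most twice this bound with probability at least $1/2$.

Finally, $m/q\ge\rho/2$. By the Chernoff bound, the second condition fails with probability at most $bq\,e^{-m/(3q)}=o(1)$. ∎

Fix such a map $\eta$.

**Step 4: Separators, couriers and advice.** Let $T,T'$ be distinct medium blocks. Their union is not a block. So there are $R$ and $w$ for which $R(w,\cdot)$ takes opposite constant values on $T\setminus\{w\}$ and $T'\setminus\{w\}$. Choose one such *separator* $w$ for each pair, and give the separators distinct numbers in $[b^2]$.

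The *trace* of $v$ records $R(w,v)$ for all $R$ and all separators $w$. On entities that are not separators, it is constant within each medium block and differs between medium blocks. We call this value the trace of the block.

For a medium block $T$, put
$$I(T)=\{w:\text{for some }R,\ R(w,v)\text{ holds for all }v\in T\setminus\{w\}\}.$$
Let $\mathrm{Up}(T)$ consist of the entities with a directed walk of length at most $L-1$ to $I(T)$. The in-neighbors of $v\in T$ other than $v$ are exactly $I(T)\setminus\{v\}$. Hence $v$ sees exactly $\mathrm{Up}(T)\cup\{v\}$.

Put $\ell=(r+1)b^2$. For each medium $T$ with $|\mathrm{Up}(T)|\ge b\ell$, choose $\ell$ *couriers* in $\mathrm{Up}(T)$. Since there are fewer than $b$ blocks, a greedy choice makes these sets of couriers disjoint.

Let $Z_1$ contain the separators, the couriers, and all of $\mathrm{Up}(T)$ for every medium $T$ without couriers. Then $|Z_1|\le b^2+b^2\ell=O(\rho^{16})$. Put $Z=Z_1\cup Z_2$.

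A *cell* is a nonempty set $P\setminus Z$, where $P$ is a part of a large block. Members of cells are *hidden*. Give the cells distinct numbers in $[3^pg]$. The *advice* of an entity $v$ is the array
$$\alpha_v(C,\nu)=\min\big(2,\ |\{a\in C:M_\nu(a,v)\}|\big),$$
indexed by cells and tree nodes, with zeros at unused cell numbers. It has at most $3^{p3^pg}\le\rho$ possible values.

Medium blocks are disjoint from the cells. By homogeneity, the advice is therefore constant on each part of a medium block. The *record* of a medium block consists of its trace and the advice of its parts. It fits in $\ell$ bits, and each courier of the block will carry one of them.

**Step 5: The labels.** Each label states the row of the following table to which the entity belongs, and the truth values of all side conditions. This costs a constant factor. Its other contents are listed in the table.

| Entity | Contents | Possible values |
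|---|---|---|
| in $Z_1$ | private serial number; courier field; advice | $O(\rho^{29})$ |
| in $Z_2\setminus Z_1$ | private serial number; advice | $O(n/\rho)$ |
| light, not in $Z$ | hash; advice | $O(n/\rho)$ |
| medium, not in $Z$ | hash; rank among the members of its block with that hash; part number within the block | $O(m)$ |
| hidden | hash; cell number; advice | $O(ng/\rho)$ |

In the first row, the serial numbers in $[b^2]$ are reserved for the separators. A courier field is either blank or holds a block number, a position in $[\ell]$, and the bit at that position of the block's record. It has $O(b\ell)=O(\rho^{12})$ possible values.

The resulting label set depends only on $n$ and $Q$, and it has size $O(n/\log n)$.

**Step 6: Recovering names and advice.** The *name* of $v$ is its label together with the multisets of labels on the sets $\mathcal N_R(v)$. It is known after one round, and it determines the trace.

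Every entity that is not hidden has a unique name:

- Entities in $Z$ have private labels.
- Equally labeled entities have equal hashes, so equal names imply equal keys. This settles the light entities outside $Z$.
- For a medium entity outside $Z$, the trace determines the block. The hash and rank then determine the entity.

Every entity can also recover its advice. Only an entity $v\notin Z$ in a medium block $T$ cannot read it from its own label. Such an entity assembles every record whose $\ell$ couriers it sees, and looks for one containing its own trace.

If $T$ has couriers, then $v$ finds exactly the record of $T$ and reads the advice of its part. Otherwise it finds no such record. In that case all entities it sees lie in $Z\cup\{v\}$, so none of them is hidden and its advice is zero.

**Step 7: Evaluating the rule.** Given the query entity $h$, rename it with a reserved symbol. Call an entity *named* if it is $h$ or is not hidden. Moving up the decomposition tree, every entity $v$ computes
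$$F_\nu(v)=\{s\text{ named}:M_\nu(s,v)\}$$
as a set of names. A leaf takes one round, and a parallel node takes an intersection.

At a series node with children $\nu_1,\nu_2$, the entity $v$ collects the label, the name and the set $F_{\nu_1}$ of every entity it sees. For a named $s$, it must decide whether some $a$ satisfies $M_{\nu_1}(s,a)\wedge M_{\nu_2}(a,v)$.

A named witness exists exactly when $s\in F_{\nu_1}(a)$ for some $a\in F_{\nu_2}(v)$. The entity $v$ can test this, because it sees every such $a$ and their names are unique.

Every other witness lies in $C\setminus\{h\}$ for some cell $C$. This set contains an $a$ with $M_{\nu_2}(a,v)$ exactly when
$$\alpha_v(C,\nu_2)-\mathbf 1[h\in C\wedge h\in F_{\nu_2}(v)]\ge1. \tag{3}$$
The entity $v$ can test (3), because it sees the label of $h$ whenever $h\in F_{\nu_2}(v)$.

If (3) holds, then $v$ sees at least one member of $C\setminus\{h\}$. Let $a'$ be any such member. Since $s$ is named, it lies outside $C\setminus\{h\}$. By homogeneity, $M_{\nu_1}(s,\cdot)$ is constant on $C\setminus\{h\}$. So this set contains a witness exactly when (3) holds and $s\in F_{\nu_1}(a')$.

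Finally, $t$ accepts if $h\in F_{\rm root}(t)$ and the label of $h$ confirms $\varphi_{\mathsf h}(h)$. The procedure takes $O(pL)$ rounds and does not depend on $G$. This proves the theorem for $B=0$, and hence for $B=O(n\log n)$.

**Step 8: Fitted networks.** Let $\kappa$ be a sufficiently large constant, and suppose $\kappa n\log n<B\le n^{31/30}$. Repeat the construction with $g=\lfloor B/(\kappa n)\rfloor\le\rho$. Omit the records, the courier fields and the advice from the labels, with one exception: a hidden entity keeps the $p$ advice entries that concern its own cell.

The number of labels is now
$$O(\rho^{16}+n/\rho^2+m+qg)=O(n/g)=O(n^2/B).$$
Entities that are not hidden still have unique names. On a cell, the advice entries for all other cells are constant, by homogeneity. Thus, within $G$, the name of an entity determines its advice.

Encode names as integers with $O(n\log n)$ bits. The pairwise differences of the distinct names in $G$ have $O(n^3\log n)$ prime factors in total. So some prime with $O(\log n)$ bits gives these names distinct residues.

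Store this prime in the network, together with a table from residues to advice. This takes $O(n(g+\log n))$ bits, which is at most $B$ when $\kappa$ is large. Each entity looks up its advice, and Step 7 applies unchanged. ∎

### B.5 Proofs of the statements in Section 3

Theorem 3.3 follows from Appendices B.2 and B.3 and Theorem 4.1. Setting $B=0$ and adding Lemma A.2 gives Theorem 3.2. Theorem 3.5 follows from Appendices B.2 and B.3, together with $k_Q-1\le c_Q\le n$.

For Corollary 3.4, let $Q_i$ be a disjunct of the highest type. In a blow-up of $Q_i$, no other disjunct $Q_j$ holds on $D_{\mathsf h}\times D_x$. A match would project to a homomorphism $Q_j\to Q_i$ fixing $\mathsf h$ and $x$, and then $Q_i$ would imply $Q_j$. Our lower bounds use only pairs in $D_{\mathsf h}\times D_x$, so they carry over.

For the upper bounds, distinct labels serve all disjuncts at once. If all disjuncts are unforked, record all their side conditions. If none is reversing, run Appendix B.4 on all their decomposition trees together. Here $p$ is the total number of tree nodes, $r$ is the total number of relation symbols, and $L$ is the largest number of variables. ∎

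## Appendix C Limitations and Impacts

Our results concern exact expressivity in the worst case. They do not address training or accuracy on particular datasets, and the upper bounds do not control the size of the network.

The lower bounds use the one-way propagation in (1), which is the setting of the out-degree criterion of Qiu et al. The hard instances are not closed under inverse relations, so the bounds do not cover implementations that add an inverse for every triplet. They also do not cover labels that are recomputed for each query. For forked and reversing rules, savings beyond our bounds must therefore come from changes of this kind, or from assumptions on the KG.

The exact second-order term for reversing rules remains open, as does the trade-off for forked rules beyond $B=n^{31/30}$.
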